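\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An Elementary Proof that Locally Trained\\ Neural Networks are Adaptive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
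\maketitle

\begin{abstract}
Banerjee and Sarkar studied a sparse Lipschitz ReLU network fitted to the $k$ nearest neighbours of a query point. They showed that it attains the pointwise minimax rate $n^{-2\alpha/(2\alpha+d^*)}$ up to logarithms, and that Lepski's rule finds a suitable $k$ without knowing the smoothness $\alpha$ or the intrinsic dimension $d^*$. Their proof rests on local Gaussian complexity, Gaussian concentration and chaining. We prove both theorems without these tools, keeping the same class, estimator and thresholds. Comparing the fitted network with a constant reduces its error to the distance from the noise vector to a set of network outputs. That set is covered by small cubes, and the relevant Gaussian integral for a cube can be computed exactly. The resulting tail bound gives both the expected risk and the adaptive rate. The proof is self-contained, improves the constants, and does not need the training loss to be minimised exactly.

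\medskip
\noindent\textbf{Keywords:} Lepski's method; local least squares; nearest neighbours; ReLU networks; Shtarkov integral.
\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y_i=f_0(X_i)+\sigma\xi_i,\qquad i=1,\ldots,n,
\]
where the $X_i$ are i.i.d.\ in a set $M\subset[0,1]^d$, the $\xi_i$ are i.i.d.\ $N(0,1)$ and independent of the covariates, $\sigma>0$, and $|f_0|\le B$ for some $0<B\le1$. We want to estimate $f_0(x)$ at a given $x\in M$.

A ReLU network of depth $L\ge1$ and widths $p_0=d,p_1,\ldots,p_L,p_{L+1}=1$ maps an input $y^{(0)}$ to the output $y^{(L+1)}$ by
\[
y^{(\ell)}=\big(U_\ell y^{(\ell-1)}+v_\ell\big)_+\quad(1\le\ell\le L),\qquad
y^{(L+1)}=U_{L+1}y^{(L)}+v_{L+1},
\]
with $U_\ell\in\R^{p_\ell\times p_{\ell-1}}$ and $v_\ell\in\R^{p_\ell}$. Call this map $f_\theta$, where $\theta$ lists the entries of all the $U_\ell$ and $v_\ell$. For an integer $s\ge1$ and constants $F\ge B$ and $K>0$, let
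\begin{equation}\label{eq:class}
\F_n=\big\{f_\theta:\ \|\theta\|_0\le s,\ \|\theta\|_\infty\le1,\ \text{and on $[0,1]^d$, }|f_\theta|\le F\text{ and }\operatorname{Lip}(f_\theta)\le K\big\}.
\end{equation}
Only the architecture and $s$ may change with $n$. \citet{BS} fit this class by least squares to the $k$ nearest neighbours of $x$ and evaluate the fit at $x$. Their main results are that this estimator is minimax optimal up to logarithms for a suitable $k$ (their Theorem~3.17), and that a data-driven $k$ achieves the same rate (their Theorem~4.11). We give a short proof of both.

\subsection{A motivating special case}

On a ball of radius $r$ around $x$, every member of $\F_n$ stays within $Kr$ of its value at $x$. If the class were closed under adding constants, the residuals of the fit would sum to zero. The estimate would then be within $Kr$ of the ordinary nearest-neighbour average, and its rate would follow at once.

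The class \eqref{eq:class} is not closed in this way, since moving the output bias can violate the sparsity bound, the weight bound or the bound $F$. It does contain every constant in $[-B,B]$, because a constant needs only the output bias. We show that this weaker property is enough, once the networks have been counted at a single resolution.

\subsection{Related Works}

The only earlier proof of these theorems that we know is that of \citet{BS}. We keep three of their ideas: conditioning on the covariates, approximating $f_0$ by the constant $f_0(x)$, and using the Lipschitz bound to pass from the neighbours to $x$. We replace the empirical process analysis that connects these steps.

The tools in the replacement have a history. \citet[Lemma~4]{SH} analyses a globally trained network with a cover at one resolution. That result bounds the expected integrated risk, whereas Lepski's rule needs a pointwise tail bound with explicit constants. Our Lemma~\ref{lem:round} is the rounding argument behind his Lemma~5, reproved so as to include the output bias. Keeping a negative quadratic term in place of localising is the offset method of \citet{LRS}. The integral in our Lemma~\ref{lem:gauss} is that of \citet{Sht}, which for Gaussian models is the Wills functional \citep{Vit,Mou}. Splitting it over a cover appears in \citet{OH}, and \citet{GM} use it to bound excess risk. The bracketing bounds for likelihood ratios of \citet{WS} are in the same spirit.

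\citet{SZ} and \citet{Peng} obtain sup-norm bounds for global least squares by perturbing the fit locally. This requires a class rich enough to contain the perturbed fit. Our only competitor is a constant.

The remaining steps are classical. The selection rule and its analysis follow \citet{Lep} and \citet{LMS}. Adaptation to intrinsic dimension through the mass of small balls is as in \citet{Kpo} and \citet{KG}. The lower bound is Le Cam's two-point method in its Hellinger form \citep[Chapter~2]{Tsy}.

\subsection{Our Contributions}

We derive every upper bound from one inequality, Proposition~\ref{prop:tail}, and prove that inequality from first principles. Table~\ref{tab:compare} shows what is removed.

\begin{table}[h!]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.52\textwidth}p{0.39\textwidth}}
\toprule
\citet{BS} & this paper\\
\midrule
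star-shaped difference class, training-error oracle inequality, approximation bound & one comparison with a constant\\[2pt]
local Gaussian complexity, critical radius, Gaussian concentration, Dudley's chaining & a one-dimensional integral\\[2pt]
imported entropy bound, transferred to internal covers of differences & rounding the weights once\\[2pt]
integration of tails, moments of the neighbour radius & not needed\\
\bottomrule
\end{tabular}
\end{table}

The conclusions also improve a little. The constant in the adaptive oracle inequality falls from $8(A+2)^2$ to $2(A+2)^2$, the factor $K\sqrt d$ in the bias becomes $K$, and one half of the window assumption in \citet[Assumption~4.6]{BS} is dropped. Sections~\ref{sec:rate} and~\ref{sec:adaptive} state the results, and the two appendices contain the complete proofs.

\section{The Localized Estimator}

Fix $x\in M$. Let $N_k(x)$ index the $k$ covariates closest to $x$ in the Euclidean norm $\|\cdot\|$, with ties broken by index. The estimator is
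\[
\hat f_k(x)=\hat g(x),\qquad \hat g\in\argmin_{f\in\F_n}\sum_{i\in N_k(x)}\big(Y_i-f(X_i)\big)^2,
\]
for any measurable choice of minimiser. Two assumptions are in force throughout.

\begin{assumption}[Mass of small balls]\label{ass:mass}
There are $d^*\ge1$ and $c_0,c_1,r_0>0$ such that
$c_0r^{d^*}\le\P(\|X_1-x\|\le r)\le c_1r^{d^*}$ for $0<r\le r_0$.
\end{assumption}

This covers the design of \citet{BS}, in which $M$ is a compact smooth $d^*$-dimensional submanifold without boundary and the density is bounded away from $0$ and $\infty$. Indeed, near $x$ such a manifold is the graph over its tangent space of a map whose derivative has norm at most $1$. For small $r$, the part of $M$ within distance $r$ of $x$ therefore projects onto a set lying between the tangent balls of radii $r/\sqrt2$ and $r$, and the volume element lies between $1$ and $2^{d^*/2}$. Compactness makes the constants uniform in $x$.

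\begin{assumption}[Smoothness at the query]\label{ass:holder}
There are $\alpha\in(0,1]$, $L_x\ge0$ and $r_x\in(0,\infty]$, all allowed to depend on $x$, such that $|f_0(z)-f_0(x)|\le L_x\|z-x\|^\alpha$ whenever $z\in M$ and $\|z-x\|\le r_x$.
\end{assumption}

We consider neighbourhood sizes in the range
\begin{equation}\label{eq:range}
1\le k\le\tfrac12c_0n\min\{r_0,r_x\}^{d^*};
\end{equation}
these satisfy $k\le n$ because $c_0r_0^{d^*}\le1$. The size of the class is measured by
\[
V=\prod_{\ell=0}^{L+1}(p_\ell+1),\qquad z_k=\frac{k(L+1)V^2}{s+1},\qquad \cC_k=(s+1)\log(1+z_k).
\]
The noise level and the bias enter through
\[
\kappa=\max\{1,16\sigma^2\},\qquad C_M=\max\{1,(2/c_0)^{1/d^*}\},\qquad
b_k=C_M(K+3L_x)\Big(\frac kn\Big)^{\alpha/d^*}.
\]

\section{Rate Optimality for a Given Neighbourhood Size}\label{sec:rate}

\subsection{Comparison with a constant}

Let $\xi=(\xi_i)_{i\in N_k(x)}$, and define
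\begin{equation}\label{eq:SZ}
S=\bigg\{\Big(\frac{f(X_i)-f_0(x)}{6\sigma}\Big)_{i\in N_k(x)}:f\in\F_n\bigg\}\subset\R^k,
\qquad Z=\|\xi\|^2-\dist(\xi,S)^2 .
\end{equation}
The constant $f_0(x)$ lies in $\F_n$, so $0\in S$ and $Z\ge0$. Our first lemma is deterministic.

\begin{lemma}[Error at the query]\label{lem:det}
If the $k$ neighbours lie within distance $r\le r_x$ of $x$, then
\[
|\hat f_k(x)-f_0(x)|\le Kr+\max\big\{3L_xr^\alpha,\ 6\sigma\sqrt{Z/k}\big\}.
\]
\end{lemma}

On a small neighbourhood, then, the estimate can be poor only if the noise is much closer to $S$ than to the origin.

\subsection{A Gaussian integral and a count}

That event is unlikely whenever $S$ is covered by few small cubes.

\begin{lemma}[Distance to a union of cubes]\label{lem:gauss}
Let a non-empty set $S\subset\R^k$ be covered by $N$ axis-parallel cubes of side $2\delta$, and let $\xi\sim N(0,I_k)$. For every $t\ge0$,
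\[
\P\big(\|\xi\|^2-\dist(\xi,S)^2\ge2t\big)\le Ne^{k\delta-t}.
\]
\end{lemma}

Each cube is handled as a whole, so no discretisation remainder is left to control. The cubes come from rounding the weights.

\begin{lemma}[Rounding]\label{lem:round}
The vector $\theta$ has fewer than $V$ entries. For every $\varepsilon>0$ there are at most $(1+(L+1)V^2/\varepsilon)^s$ functions such that each $f\in\F_n$ is within $\varepsilon$ of one of them, uniformly on $[0,1]^d$.
\end{lemma}

Taking $\varepsilon=(s+1)/k$ and combining the three lemmas gives the central inequality.

\begin{proposition}[Pointwise tail bound]\label{prop:tail}
Let $k$ satisfy \eqref{eq:range} and let $u\ge0$. With probability at least $1-e^{-u}/k-e^{-3k/10}$,
\[
|\hat f_k(x)-f_0(x)|\le b_k+3\sqrt{\frac{\kappa(\cC_k+u)}{k}} .
\]
\end{proposition}

\begin{remark}[Inexact training]
Optimality of $\hat g$ is used only to compare it with the constant $f_0(x)$. All our upper bounds therefore hold for any $\hat g\in\F_n$ that fits the neighbours at least as well as the best constant in $[-B,B]$.
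\end{remark}

\subsection{The minimax rate}

Already at $u=0$ the exceptional probability is $O(1/k)$. Since the error is bounded, the expected risk follows directly. For $L_0>0$, let $\mathcal H^\alpha(L_0,B)$ consist of the functions on $M$ with $|f|\le B$ and $|f(z)-f(z')|\le L_0\|z-z'\|^\alpha$ for all $z,z'\in M$.

\begin{theorem}[Minimax optimality up to logarithms]\label{thm:minimax}
For every $k$ satisfying \eqref{eq:range},
\begin{equation}\label{eq:risk}
\E|\hat f_k(x)-f_0(x)|^2\le2b_k^2+\frac{18\kappa\,\cC_k+5(F+B)^2}{k}.
\end{equation}
If $\cC_n+1=O((\log n)^C)$ and $k\asymp(\cC_n+1)^{d^*/(2\alpha+d^*)}n^{2\alpha/(2\alpha+d^*)}$, then for large $n$,
\begin{equation}\label{eq:upper}
\sup_{f_0\in\mathcal H^\alpha(L_0,B)}\E|\hat f_k(x)-f_0(x)|^2\lesssim n^{-\frac{2\alpha}{2\alpha+d^*}}(\log n)^{\frac{2\alpha C}{2\alpha+d^*}}.
\end{equation}
Conversely, for large $n$ and with the infimum taken over all estimators $T$,
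\begin{equation}\label{eq:lower}
\inf_T\sup_{f_0\in\mathcal H^\alpha(L_0,B)}\E|T-f_0(x)|^2\gtrsim n^{-\frac{2\alpha}{2\alpha+d^*}}.
\end{equation}
\end{theorem}

The last two displays are Theorem~3.17 and Proposition~3.16 of \citet{BS}.

\section{Locally adaptive estimation}\label{sec:adaptive}

\subsection{The selection rule}

We use the rule of \citet{BS} unchanged. Fix $\eta\in(0,1)$ and a grid $\cK=\{k_0,2k_0,\ldots,k_J=2^Jk_0\}$ of integers satisfying \eqref{eq:range}. Put $\lambda=\log(|\cK|/\eta)$ and assume $k_0\ge4\lambda$. With $W$ the Lambert function, that is, the inverse of $w\mapsto we^w$ on $[0,\infty)$, the thresholds $\tau_k>0$ are given by
\begin{equation}\label{eq:tau}
\tau_k^2=\frac{36\kappa}{k}\max\big\{2048(s+1)W(z_k/16),\ 2\lambda\big\}.
\end{equation}
For a constant $A\ge4$, set
\[
\hat k=\max\big\{k\in\cK:\ |\hat f_k(x)-\hat f_\ell(x)|\le A\tau_\ell\text{ for all }\ell\in\cK,\ \ell\le k\big\},
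\qquad\hat f_{\rm ad}(x)=\hat f_{\hat k}(x).
\]
Finally, let $C_1=36\cdot2048$ and $\cD_n=\kappa(\cC_n+\lambda)$. The particular form of \eqref{eq:tau} comes from the original proof, and we need only the following facts about it.

\begin{lemma}[The thresholds]\label{lem:tau}
As $k$ grows, $\tau_k$ does not increase and $k\tau_k^2$ does not decrease. For $k\le n$,
\[
9\kappa(\cC_k+\lambda)\le k\tau_k^2\le C_1\cD_n .
\]
\end{lemma}

\subsection{Adaptation to smoothness and dimension}

The lower bound in Lemma~\ref{lem:tau} says that $\tau_k$ dominates the stochastic term of Proposition~\ref{prop:tail} at $u=\lambda$. Lepski's argument then gives the main result.

\begin{theorem}[Oracle inequality and adaptive rate]\label{thm:adaptive}
Suppose $b_{k_0}\le\tau_{k_0}$, and let $m$ be the largest $k\in\cK$ with $b_k\le\tau_k$. With probability at least $1-\eta(k_0^{-1}+e^{-k_0/20})\ge1-2\eta$,
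\begin{equation}\label{eq:oracle}
|\hat f_{\rm ad}(x)-f_0(x)|^2\le(A+2)^2\tau_m^2\le2(A+2)^2\min_{k\in\cK}\max\{b_k^2,\tau_k^2\}.
\end{equation}
Let $H\ge K+3L_x$, and suppose that the solution $k^\circ$ of $C_M^2H^2(k/n)^{2\alpha/d^*}=C_1\cD_n/k$ lies in $[k_0,k_J]$. Then, on the same event,
\begin{equation}\label{eq:adaptive}
|\hat f_{\rm ad}(x)-f_0(x)|^2\le4(A+2)^2C_1C_M^2\Big(\frac{\cD_n}{n}\Big)^{\frac{2\alpha}{2\alpha+d^*}}H^{\frac{2d^*}{2\alpha+d^*}}.
\end{equation}
\end{theorem}

The bias term of \citet{BS} is $b_k$ with $K\sqrt d$ in place of $K$. Their window assumption thus implies $b_{k_0}\le\tau_{k_0}$, and their oracle index is at most $m$, so \eqref{eq:oracle} contains their Theorem~4.9. Taking $H=K\sqrt d+3L_0$, where $L_0\ge L_x$, turns \eqref{eq:adaptive} into their Theorem~4.11. They also assume $k_0\to\infty$, in which case our event has probability tending to one for fixed $\eta$. When $s$, $L$ and $\log V$ are polylogarithmic in $n$, so is $\cD_n$, and the $O_{\P}$ rate of their Corollary~4.12 follows.

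\appendix

\section{Proofs for Section~\ref{sec:rate}}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
For $i\in N_k(x)$ put $h_i=\hat g(X_i)-f_0(x)$ and $e_i=f_0(X_i)-f_0(x)$, so that $\|e\|\le\sqrt k\,L_xr^\alpha$. The fit is no worse than the constant $f_0(x)$, which means $\|\sigma\xi+e-h\|^2\le\|\sigma\xi+e\|^2$. Hence
\[
\|h\|^2\le2\sigma\langle\xi,h\rangle+2\|e\|\,\|h\|.
\]
If $\|h\|>3\|e\|$, this gives $\|h\|^2\le6\sigma\langle\xi,h\rangle$. The point $a=h/(6\sigma)\in S$ then satisfies $\|a\|^2\le\langle\xi,a\rangle$, and so
\[
\|a\|^2\le2\langle\xi,a\rangle-\|a\|^2=\|\xi\|^2-\|\xi-a\|^2\le Z.
\]
In either case $\|h\|\le\max\{3\|e\|,6\sigma\sqrt Z\}$. Some neighbour $i$ has $|h_i|\le\|h\|/\sqrt k$, and $|\hat g(x)-f_0(x)|\le Kr+|h_i|$ because $\hat g$ is $K$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
If $\|w\|^2-\dist(w,S)^2\ge2t$, then $\|w\|^2\ge2t+\dist(w,Q)^2$ for one of the cubes $Q$. Inserting this in the Gaussian density bounds the probability by
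\[
e^{-t}\sum_Q(2\pi)^{-k/2}\int_{\R^k}e^{-\dist(w,Q)^2/2}\,dw .
\]
For $Q=I_1\times\cdots\times I_k$ we have $\dist(w,Q)^2=\sum_i\dist(w_i,I_i)^2$, so each integral factorises. Each factor is
\[
\int_\R e^{-\dist(y,I_i)^2/2}\,dy=2\delta+\sqrt{2\pi},
\]
since the integrand is $1$ on $I_i$ and a half Gaussian on either side. The bound therefore equals $Ne^{-t}(1+2\delta/\sqrt{2\pi})^k\le Ne^{k\delta-t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $V_\ell=\prod_{j<\ell}(p_j+1)$, so that $V_0=1$ and $V=V_{L+2}=2V_{L+1}$. Layer $\ell$ has $(p_{\ell-1}+1)p_\ell\le V_\ell p_\ell=V_{\ell+1}-V_\ell$ parameters, and these numbers sum to less than $V$.

Round each entry of $\theta$ towards zero to a multiple of $\gamma=2\varepsilon/((L+1)V)$. The result is described by a list of $s$ items, each either blank or a position together with one of at most $2/\gamma$ non-zero values. So there are at most $(1+2V/\gamma)^s=(1+(L+1)V^2/\varepsilon)^s$ rounded networks.

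Fix an input in $[0,1]^d$. By induction, $\|y^{(\ell)}\|_\infty\le p_{\ell-1}V_{\ell-1}+1\le V_\ell$. Mark the rounded network by tildes and put $\Delta_\ell=\|y^{(\ell)}-\tilde y^{(\ell)}\|_\infty$. Since $t\mapsto t_+$ is $1$-Lipschitz,
\[
\Delta_\ell\le\big\|\tilde U_\ell(y^{(\ell-1)}-\tilde y^{(\ell-1)})+(U_\ell-\tilde U_\ell)y^{(\ell-1)}+v_\ell-\tilde v_\ell\big\|_\infty
\le p_{\ell-1}\Delta_{\ell-1}+\gamma V_\ell .
\]
Starting from $\Delta_0=0$, this gives $\Delta_\ell\le\ell\gamma V_\ell$. In particular, $\Delta_{L+1}\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
\emph{Step 1: the neighbours.} Let $r=(2k/(c_0n))^{1/d^*}$, which is at most $\min\{r_0,r_x\}$ by \eqref{eq:range}. The number $\nu$ of covariates within distance $r$ of $x$ is $\operatorname{Binomial}(n,q)$ with $nq\ge2k$. By Markov's inequality,
\[
\P(\nu<k)\le2^k\,\E2^{-\nu}=2^k(1-q/2)^n\le(2/e)^k\le e^{-3k/10}.
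\]
Outside this event Lemma~\ref{lem:det} applies. Both $r$ and $r^\alpha$ are at most $C_M(k/n)^{\alpha/d^*}$, so $Kr+3L_xr^\alpha\le b_k$.

\emph{Step 2: the noise.} We may assume $s+1\le V$. Otherwise, lowering $s$ to $V-1$ leaves $\F_n$ unchanged and decreases $\cC_k$, because $y\mapsto y\log(1+c/y)$ is increasing for $c>0$. Then $z_k\ge2k$, and hence $\cC_k\ge s+1$.

Given the covariates, the set $S$ in \eqref{eq:SZ} is fixed and $\xi\sim N(0,I_k)$. Lemma~\ref{lem:round} with $\varepsilon=(s+1)/k$ covers $S$ by $N$ cubes of side $2\delta$, where
\[
N\le(1+z_k)^s\le\frac{e^{\cC_k}}{k},\qquad k\delta=\frac{s+1}{6\sigma}\le\frac{\cC_k}{6\sigma}.
\]
Take $t=\cC_k+\cC_k/(6\sigma)+u$ in Lemma~\ref{lem:gauss}. Except with probability at most $e^{-u}/k$,
\[
36\sigma^2Z\le72\sigma^2t=(72\sigma^2+12\sigma)\cC_k+72\sigma^2u\le9\kappa(\cC_k+u),
\]
where we used $\sigma^2\le\kappa/16$ and $\sigma\le\kappa/4$. Substituting in Lemma~\ref{lem:det} completes the proof.
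\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Apply Proposition~\ref{prop:tail} with $u=0$. The exceptional event has probability at most $1/k+e^{-3k/10}\le5/k$, and the error never exceeds $F+B$. This proves \eqref{eq:risk}. Every $f_0\in\mathcal H^\alpha(L_0,B)$ satisfies Assumption~\ref{ass:holder} with $L_x=L_0$ and $r_x=\infty$. The stated $k$ is $o(n)$, so it satisfies \eqref{eq:range} for large $n$. It makes both terms in \eqref{eq:risk} at most a constant times $((\cC_n+1)/n)^{2\alpha/(2\alpha+d^*)}$, which gives \eqref{eq:upper}.

\emph{Lower bound.} Let $a=\min\{L_0,B\}$ and $r=n^{-1/(2\alpha+d^*)}$, with $n$ so large that $r\le r_0$. The functions $0$ and $g(z)=a(r^\alpha-\|z-x\|^\alpha)_+$ both lie in $\mathcal H^\alpha(L_0,B)$, since $\|z-z'\|^\alpha$ is a metric. Moreover, $n\E g(X_1)^2\le na^2c_1r^{2\alpha+d^*}=a^2c_1$. Let $q_0,q_1$ be the corresponding densities of the sample. The laws $N(0,\sigma^2)$ and $N(\mu,\sigma^2)$ have Hellinger affinity $e^{-\mu^2/(8\sigma^2)}$, so Jensen's inequality gives
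\[
\int\sqrt{q_0q_1}=\Big(\E e^{-g(X_1)^2/(8\sigma^2)}\Big)^n\ge e^{-a^2c_1/(8\sigma^2)}.
\]
Any estimator satisfies $g(x)\le|T|+|T-g(x)|$. Integrating against $\sqrt{q_0q_1}$ and applying the Cauchy--Schwarz inequality,
\[
ar^\alpha e^{-a^2c_1/(8\sigma^2)}\le\big(\E_{q_0}T^2\big)^{1/2}+\big(\E_{q_1}|T-g(x)|^2\big)^{1/2}.
\]
This proves \eqref{eq:lower}.
\end{proof}

\section{Proofs for Section~\ref{sec:adaptive}}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
The monotonicity claims hold because $z_k$ is proportional to $k$, $W(y)$ increases, and $W(y)/y=e^{-W(y)}$ decreases. From $e^w\le1+we^w\le e^{2w}$ for $w\ge0$ we get $\frac12\log(1+y)\le W(y)\le\log(1+y)$. By concavity, $\log(1+z/16)\ge\frac1{16}\log(1+z)$. Hence
\[
64\,\cC_k\le2048(s+1)W(z_k/16)\le2048\,\cC_k .
\]
The two bounds follow from \eqref{eq:tau}, since the maximum of two positive numbers lies between their mean and their sum.
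\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
\emph{Step 1: the event.} By Proposition~\ref{prop:tail} with $u=\lambda$ and Lemma~\ref{lem:tau}, we have $|\hat f_k(x)-f_0(x)|\le b_k+\tau_k$ for all $k\in\cK$, except with probability at most
\[
|\cK|\big(e^{-\lambda}/k_0+e^{-k_0/4}e^{-k_0/20}\big)\le\eta\big(k_0^{-1}+e^{-k_0/20}\big).
\]
We work on the event where these inequalities hold.

\emph{Step 2: the oracle inequality.} For grid points $\ell\le m$ we have $b_\ell\le b_m\le\tau_m\le\tau_\ell$, so $|\hat f_\ell(x)-f_0(x)|\le2\tau_\ell$. Thus $|\hat f_m(x)-\hat f_\ell(x)|\le4\tau_\ell\le A\tau_\ell$, which shows $\hat k\ge m$. The definition of $\hat k$ now gives
\[
|\hat f_{\rm ad}(x)-f_0(x)|\le|\hat f_{\hat k}(x)-\hat f_m(x)|+|\hat f_m(x)-f_0(x)|\le(A+2)\tau_m .
\]
Let $k\in\cK$. If $k\le m$, then $\tau_m\le\tau_k$. If $k>m$, then $2m\in\cK$ and $2m\le k$, so Lemma~\ref{lem:tau} and the maximality of $m$ give $\tau_m^2\le2\tau_{2m}^2<2b_{2m}^2\le2b_k^2$. This proves \eqref{eq:oracle}.

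\emph{Step 3: the rate.} Choose $k\in\cK$ with $k^\circ/2<k\le k^\circ$. Then $b_k^2\le C_1\cD_n/k^\circ$ by the definition of $k^\circ$, and $\tau_k^2\le2C_1\cD_n/k^\circ$ by Lemma~\ref{lem:tau}. The right side of \eqref{eq:oracle} is therefore at most
\[
4(A+2)^2\,\frac{C_1\cD_n}{k^\circ}
=4(A+2)^2\Big(\frac{C_1\cD_n}{n}\Big)^{\frac{2\alpha}{2\alpha+d^*}}(C_MH)^{\frac{2d^*}{2\alpha+d^*}}.
\]
Since $C_1,C_M\ge1$, this implies \eqref{eq:adaptive}.
\end{proof}

\end{document}
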